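\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newcommand{\cU}{\mathcal U}
\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\bR}{\mathbb R}
\newcommand{\bE}{\mathbb E}
\newcommand{\be}{\mathbf e}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\diam}{diam}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{defn}[thm]{Definition}

\title{\LARGE \bf Online Non-Stochastic Control Without a Stability Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online non-stochastic control, a learner steers a known linear plant while an adversary selects convex costs and disturbances. For $(\kappa,\gamma)$-strongly stable plants with bounded inputs, Hebbar and Langbort obtained regret of order $(\kappa/\gamma)\sqrt T$ against the best fixed input and the best steady state. We remove strong stability from this result while keeping the input constraint. For any plant with $I-A$ invertible, the factor $\kappa/\gamma$ can be replaced by $\sqrt\mu$, where $\mu=\lceil\|(I-A)^{-1}\|\rceil$. Against the best steady state, the size of the reachable set enters only through a logarithm. When the spectral radius is at most one, this logarithm can be replaced by the state dimension, so undamped and polynomially unstable plants are covered uniformly. Single-input examples show that these bounds are optimal up to absolute constants. In particular, over lossless plants of arbitrary dimension with a fixed, sufficiently large bound on $\mu$, the minimax steady-state regret is $\Theta(\sqrt{T\log T})$.
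\end{abstract}

\section{INTRODUCTION}
Regret bounds in online control usually deteriorate as the damping of the plant decreases. This paper asks whether they must, when the learner competes with a fixed input and has bounded actuators. We make two contributions. The first is an algorithm whose guarantees involve no stability margin. The second is a set of lower bounds showing that the quantities which replace the margin cannot be improved.

We consider the system
\begin{equation}\label{eq:sys}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad u_t\in\cU,
\end{equation}
in which the learner pays $\sum_{t=1}^Tf_t(x_t)$. The convex cost $f_t$ and the disturbance $w_t$ are unknown when $u_t$ is chosen.

\paragraph{Background}
Agarwal et al.~\cite{agarwal} introduced this problem with linear feedback as the benchmark. Hebbar and Langbort~\cite{HL} argued for two other notions: the regret $\cR_u$ against the best fixed input, and the regret $\cR_x$ against the best steady state. They assume $(\kappa,\gamma)$-strong stability, meaning that $A=HJH^{-1}$ with $\|J\|\le1-\gamma$ and $\|H\|\|H^{-1}\|\le\kappa$. If all attainable states have norm at most $D$ and the gradients there have norm at most $LD$, their main theorem gives
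\begin{equation}\label{eq:HL}
\cR_u(T)\le\frac{2LD^2}{\gamma}\Big(\sqrt{T(1+4\kappa^2)}+2\kappa\Big).
\end{equation}
One can create a margin by adding a stabilizing feedback, but the applied input then need not lie in $\cU$, and the benchmark changes.

In their setting, our Theorem~\ref{thm:u} gives
\begin{equation}\label{eq:new}
\cR_u(T)\le16LD^2\sqrt{T\min\{\mu,\ \ln(e\kappa)/\gamma\}},
\end{equation}
where $\mu=\lceil\|(I-A)^{-1}\|\rceil\le\lceil\kappa/\gamma\rceil$. The first entry of the minimum is the important one. It measures the resolvent of $A$ at the single point $1$, and it stays bounded as oscillatory modes lose their damping. Theorem~\ref{thm:x} goes further for the steady-state benchmark. For every $N$-dimensional plant with spectral radius at most one and $I-A$ invertible,
\begin{equation}\label{eq:newx}
\cR_x(T)\le16\,Gd\sqrt{\mu T\min\{N,\ \ln(eD_T/d)\}}.
\end{equation}
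Here $G$ bounds the gradients, $d$ is the diameter of the set of steady states, and $D_T\ge d$ bounds the diameter of the reachable set. Theorem~\ref{thm:lower} matches both (\ref{eq:new}) and (\ref{eq:newx}).

\paragraph{Other Relevant Literature}
The standard analysis, going back to online optimization with memory~\cite{anava}, charges each change of decision for the whole transient it causes. Kumar et al.~\cite{kumar} obtain worst-case optimal bounds of this kind in terms of quantities such as $\sum_jj\|A^j\|$, which must be finite. Zhang et al.~\cite{zhang} compete with fixed inputs on every time interval, for contractive and possibly time-varying plants. Hebbar et al.~\cite{HHAL} enlarge the benchmark to steady states of strongly stabilizing affine controllers. Their bound has order $(N\kappa)^{3/2}\gamma^{-1}\sqrt T$, apart from cost and state scales, and only the controller's offset is confined to $\cU$. Xu~\cite{xu} treats general benchmarks without assuming stability. There the inputs are unconstrained, and the bounds depend on the cost of steering between trajectories. To our knowledge, none of these works gives a bound for constrained inputs that is uniform as the damping vanishes.

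We use several known ideas. Our update is follow-the-regularized-leader with an added linear term, as in optimistic online learning~\cite{RS}, although our term does not predict the costs. Cancelling vibrations with a nonnegative filter is \emph{input shaping}~\cite{smith,singer}, and cascades of moving averages are standard in trajectory planning~\cite{BM}. Our lower bounds use one random sign per block of time, and our delay-line example is essentially that of~\cite{kumar}. Our second example draws on the classical tracking limitation caused by non-minimum-phase zeros~\cite{QD}.

\paragraph{Roadmap}
Section~\ref{sec:setup} states the assumptions and the two notions of regret. Section~\ref{sec:alg} presents the algorithm and its guarantees, and Section~\ref{sec:lower} gives the lower bounds. Section~\ref{sec:compare} examines what happens to the algorithm and the benchmarks of~\cite{HL} without damping. Complete proofs are in Appendix~\ref{app:proofs}.

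\section{Problem Setup}\label{sec:setup}
The state is $x_t\in\bR^N$, and the learner knows $A$, $B$, $\cU$ and the horizon $T\ge2$. In round $t$ it observes $x_t$, picks $u_t\in\cU$, and then receives a (sub)gradient $\delta_t$ of the convex function $f_t:\bR^N\to\bR$ at $x_t$. The disturbances are arbitrary. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\rho(A)$ for the spectral radius, and $\be_j$ for the coordinate vectors.

\subsection{Assumptions}
Strong stability is replaced by the condition that each constant input has a unique steady state.

\begin{assum}\label{ass:inv}
The matrix $I-A$ is invertible. We set $\mu=\lceil\|(I-A)^{-1}\|\rceil$.
\end{assum}

\begin{assum}
The set $\cU\subset\bR^M$ is nonempty, compact and convex.
\end{assum}

\begin{assum}\label{ass:grad}
For a known $G>0$, $\|\delta_t\|\le G$ for all $t$.
\end{assum}

Convexity of $\cU$ is also needed for the projection step in~\cite{HL}. Appendix~\ref{app:growth} relaxes Assumption~\ref{ass:grad}.

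\subsection{Notion of Regret}
\begin{defn}[Steady states and reachable states]
Let $\cX=(I-A)^{-1}B\cU$, $d=\diam\cX$, and
\[
D_T=\max\Big\{d,\ \diam\sum\nolimits_{j=0}^{T-2}A^jB\cU\Big\},
\]
where the sum is a Minkowski sum.
\end{defn}

We assume $d>0$, since otherwise the choice of input has no effect. In the setting of~\cite{HL}, our assumptions hold with $G=LD$ and $d\le D_T\le2D$.

Fix $u^\circ\in\cU$ with steady state $x^\circ$, taking $x^\circ=x_1$ if $x_1\in\cX$. Following the superposition argument of~\cite{HL}, write $x_t=x^\circ+\xi_t+y_t$, where
\begin{align*}
\xi_{t+1}&=A\xi_t+w_t,&\xi_1&=x_1-x^\circ,\\
y_{t+1}&=Ay_t+B(u_t-u^\circ),&y_1&=0.
\end{align*}
Let $x_t^u$ be the trajectory of (\ref{eq:sys}) from $x_1$ under the fixed input $u$ and the same disturbances. Define
\begin{align*}
\cR_u(T)&=\sum_{t=1}^Tf_t(x_t)-\min_{u\in\cU}\sum_{t=1}^Tf_t(x^u_t),\\
\cR_x(T)&=\sum_{t=1}^Tf_t(x_t)-\min_{x\in\cX}\sum_{t=1}^Tf_t(x+\xi_t).
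\end{align*}
The first is exactly the constant-input regret of~\cite{HL}. The second is their steady-state regret when $w\equiv0$ and $x_1\in\cX$. In general it counts the initial offset as part of the disturbance, because the learner may be unable to influence it.

Let $\cZ=\cX-x^\circ$. This set contains $0$, and its points have norm at most $d$. If $z=(I-A)^{-1}B(u-u^\circ)$, then $x_t^u=x^\circ+\xi_t+z-A^{t-1}z$. Convexity therefore gives
\begin{align}
\cR_x(T)&\le\max_{z\in\cZ}\sum\nolimits_t\delta_t^\top(y_t-z),\label{eq:linx}\\
\cR_u(T)&\le\max_{z\in\cZ}\sum\nolimits_t\delta_t^\top(y_t-z+A^{t-1}z).\label{eq:linu}
\end{align}

\section{Learning Algorithm and Regret Bounds}\label{sec:alg}
\subsection{The algorithm}
As in~\cite{HL}, the learner maintains a target $z_t\in\cZ$. We pass the targets through a \emph{shaper}, that is, a probability vector $p=(p_j)_{j\ge0}$, and apply the input whose steady state is $x^\circ+\sum_jp_jz_{t-j}$. By convexity, such an input exists in $\cU$.

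The error remaining $j$ rounds after a step in the target is described by
\[
E_j=\sum_{i>j}p_i\,I+\sum_{i=0}^jp_iA^{j-i},\qquad -1\le j\le T-1.
\]
In particular $E_{-1}=E_0=I$. Put $E_j=0$ for all other $j$, and define
\[
C_l=\sum\nolimits_jE_j^\top E_{j+l},\qquad\cE(p)=\max_{z\in\cZ}z^\top C_0z.
\]

\begin{algorithm}[H]
\caption{Shaped Leader with Momentum}\label{alg}
\begin{algorithmic}[1]
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\REQUIRE Shaper $p$, bound $\bar\cE\ge\cE(p)$
\STATE Set $\eta=G^{-1}\sqrt{3\bar\cE/T}$ and $z_t=0$ for $t\le0$
\FOR{$t=1,\dots,T$}
\STATE $\nu_t=\sum_{s=1}^{t-1}C_{t+1-s}(z_s-z_{s-1})$
\STATE $z_t=\argmin_{z\in\cZ}\,(\eta\sum_{s<t}\delta_s-\nu_t)^\top z+\frac32z^\top C_0z$
\STATE Apply $u_t\in\cU$ such that\\ $B(u_t-u^\circ)=(I-A)\sum_jp_jz_{t-j}$
\STATE Receive $\delta_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The matrices $C_l$ are computed in advance. Choosing each target takes one weighted projection onto $\cZ$ and $O(TN^2)$ further operations.

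\begin{prop}\label{prop:master}
For every $z\in\cZ$, Algorithm~\ref{alg} satisfies
\[
\sum\nolimits_{t=1}^T\delta_t^\top(y_t-z)\le G\sqrt{3\bar\cE T}.
\]
\end{prop}

\begin{proof}(Sketch)
The total squared tracking error is a quadratic form in the increments of the target, with coefficients $C_l$. In the follow-the-leader analysis, the regularizer pays for the terms of lag $0$ and $1$, and the momentum $\nu_t$ cancels all longer lags exactly. The squared error thus appears with a negative sign and absorbs the cost of tracking.
\end{proof}

\subsection{Regret against the best fixed input}
Proposition~\ref{prop:master} involves the sum of \emph{squared} norms of a transient. This sum can be bounded without any decay rate.

\begin{lem}\label{lem:energy}
For every $z\in\cZ$, we have $\|A^jz\|\le2D_T$ for $0\le j<T$, and
\[
\sum\nolimits_{j=0}^{T-1}\|A^jz\|^2\le7\mu D_T^2.
\]
\end{lem}

\begin{thm}\label{thm:u}
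Let $\tau=\mu$. If $A$ is $(\kappa,\gamma)$-strongly stable, one may instead take $\tau=\min\{\mu,\ln(e\kappa)/\gamma\}$. Algorithm~\ref{alg} with $p_0=1$ and $\bar\cE=8\tau D_T^2$ guarantees
\[
\max\{\cR_u(T),\cR_x(T)\}\le8\,GD_T\sqrt{\tau T}.
\]
\end{thm}

Substituting $G=LD$ and $D_T\le2D$ gives (\ref{eq:new}).

\subsection{Regret against the best steady state}
In a lightly damped plant, resonance makes $D_T$ much larger than $d$. Without damping, $D_T$ can grow with $T$. Shaping removes most or all of this dependence.

\begin{thm}\label{thm:x}
Let $\ell$ be any of the following:
\begin{enumerate}
\item[(i)] $\ell=\ln(eD_T/d)$, with no further assumption;
\item[(ii)] $\ell=N$, if $\rho(A)\le1$;
\item[(iii)] $\ell=\ln(e\kappa T/\mu)$, if $\sup_{j\ge0}\|A^j\|\le\kappa$ and $T\ge\mu$.
\end{enumerate}
There is an explicit shaper for which Algorithm~\ref{alg}, with $\bar\cE=78\mu\ell d^2$, guarantees
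\[
\cR_x(T)\le16\,Gd\sqrt{\mu\ell T}.
\]
If $A$ is also $(\kappa,\gamma)$-strongly stable, the same algorithm has $\cR_u(T)\le16\,Gd\sqrt{\mu\ell T}+Gd\kappa/\gamma$.
\end{thm}

\begin{proof}(Sketch)
A moving average of length $8\mu$ halves the $\ell_2$ norm of the transient, up to an additive $O(d\sqrt\mu)$, and adds a delay of order $\mu$. In cases (i) and (iii), $O(\ell)$ such averages suffice. In case (ii), we first cancel the lightly damped eigenvalues. A determinant estimate bounds what is left by $2^{5N}d\sqrt\mu$, and we then apply $5N$ averages.
\end{proof}

Case (ii) allows Jordan blocks on the unit circle. It requires no separation between modes and no bound on the conditioning of the eigenvectors or of the controllability matrix.

As an example, let $A$ be $1-\gamma$ times a planar rotation by $\pi/2$, with $B=\be_1$ and $\cU=[-1,1]$. Then $\mu=1$ and $d\le2$, while $D$ is at least of order $1/\gamma$. With $G=LD$, the bound (\ref{eq:HL}) is at least of order $G\sqrt T/\gamma^2$. Theorem~\ref{thm:x} gives $\cR_u=O(G(\sqrt T+1/\gamma))$. It also gives $\cR_x=O(G\sqrt T)$ uniformly in $\gamma$, including $\gamma=0$.

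\section{Lower Bounds}\label{sec:lower}
All plants in this section have one input, $\cU=[-1,1]$, $x_1=0$ and no disturbances. The costs are linear, have gradients of norm at most $G$, and are drawn at random before play.

\begin{thm}\label{thm:lower}
There is an absolute constant $c>0$ such that the following hold against every, possibly randomized, learner. Here $\bar\mu$ and $\bar N$ are integers.
\begin{enumerate}
\item[(a)] Let $\bar\mu\ge2$, $\kappa\ge2$, $0<\gamma\le1/2$, and $\tau=\min\{\bar\mu,\ln(e\kappa)/\gamma\}$. There is a $(\kappa,\gamma)$-strongly stable plant with $\mu\le\bar\mu$, $D=1$ and $D_T=2$ such that, for $T\ge2^{14}\tau$,
\[\bE\cR_u(T)\ge c\,GD_T\sqrt{\tau T}.\]
\item[(b)] Let $\bar\mu\ge13$, $\bar N\ge2$, $\varrho\ge8$, and $\ell=\min\{\bar N,\ln(e\varrho)\}$. There is a plant with $\rho(A)<1$, $\mu\le\bar\mu$, $N\le\bar N$ and $D_T\le\varrho d$ such that, for $T\ge\bar\mu\ell$,
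\[\bE\cR_x(T)\ge c\,Gd\sqrt{\bar\mu\ell T}.\]
\item[(c)] Let $T\ge\bar\mu\ge256$. There is a plant with $A$ orthogonal and $\mu\le\bar\mu$ such that
\[\bE\cR_x(T)\ge c\,Gd\sqrt{\bar\mu T\ln(eT/\bar\mu)}.\]
\end{enumerate}
\end{thm}

\begin{proof}(Sketch)
We construct a sequence of gradients whose total cost is zero along every trajectory that starts at rest, but is of order $n$ at a steady state. The adversary starts a copy with a fresh random sign every $n$ rounds. Reacting to a sign gains the learner nothing, while the best steady state gains order $n\sqrt{T/n}$.
\end{proof}

Part (a) matches Theorem~\ref{thm:u}. Part (b) matches cases (i) and (ii) of Theorem~\ref{thm:x} jointly, and part (c) matches case (iii) for $\kappa=1$. These are worst-case statements over classes of plants, and a particular plant can be easier. The dimension in (c) grows with $T$, as case (ii) shows it must.

\section{Connection to Hebbar and Langbort}\label{sec:compare}
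\subsection{Comparison of Algorithms}
The algorithm of~\cite{HL} sets $z_{t+1}=\Pi_\cX(z_t-\eta\delta_t)$ and $Bu_t=(I-A)z_t$, so that
\[
x_{t+1}-z_{t+1}=A(x_t-z_t)-(z_{t+1}-z_t).
\]
No choice of $\eta$ makes it satisfy Theorem~\ref{thm:x}. Let $A$ be the rotation by $\pi/2$, $B=(I-A)\be_1$, $\cU=[-1,1]$, $w\equiv0$ and $x_1=z_1=0$. Then $\cX=[-1,1]\be_1$.

If $\eta\le1/(4T)$, take $f_t(x)=-\be_1^\top x$. Then $\|x_t\|\le2\eta T\le1/2$, so $\cR_x\ge T/2$. Otherwise, take
\[
f_t(x)=|\be_2^\top x|-\frac{\sin(\pi t/2)}{4\eta T}\,\be_1^\top x .
\]
Now $z_{t+1}-z_t=\sin(\pi t/2)\be_1/(4T)$, and induction gives $x_t-z_t=\pm\frac{t-1}{8T}\be_2$ for odd $t$. The second term of $f_t(x_t)$ is never negative, and $f_t(0)=0$. Hence $\cR_x=\Omega(T)$ in this case too.

\subsection{Comparison of Benchmarks}
Under strong stability, the two benchmarks differ by a term independent of $T$~\cite{HL}. Without it they can be far apart, and the bound on $\cR_x$ in Theorem~\ref{thm:x} does not hold for $\cR_u$. Let $4$ divide $T$, and take $x_1=0$, $w\equiv0$, $\cU=[-1,1]$,
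\[
A=-\begin{bmatrix}1&0\\1/T&1\end{bmatrix},\qquad B=\be_1 .
\]
Here $\mu=1$, $d\le2$ and $\rho(A)=1$, so $\cR_x=O(G\sqrt T)$ is achievable. In the coordinates $(\alpha_t,\beta_t)=(-1)^tx_t$, the dynamics are $\alpha_{t+1}=\alpha_t-(-1)^tu_t$ and $\beta_{t+1}=\beta_t+\alpha_t/T$. Draw one random sign $\epsilon$. Charge nothing for $t\le T/2$, and charge $\frac{G\epsilon}2(\beta_t-\frac{T-t}T\alpha_t)$ afterwards. On every trajectory, these costs sum to $G\epsilon T\beta_{T/2+1}/4$. The learner's expected cost is therefore zero, while the fixed input $u$ has $\beta_{T/2+1}=u/4$. Thus $\bE\cR_u\ge GT/16$.

This plant varies with $T$. For a fixed plant, one can say exactly when the $\sqrt T$ rate against fixed inputs survives.

\begin{prop}\label{prop:dich}
Fix $A$, $B$ and $\cU$, without Assumption~\ref{ass:inv}, and let $S_t=\sum_{j=0}^{t-2}A^jB$. If $\sup_t\diam(S_t\cU)<\infty$, then $\cR_u(T)=O(\sqrt T)$ is achievable with inputs in $\cU$. Otherwise every learner has worst-case expected regret $\Omega(T)$. The constants depend on the plant and on $G$.
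\end{prop}

The positive half combines counterfactual tracking~\cite{xu} with a tightened input set. Unlike the bounds of Section~\ref{sec:alg}, its constant depends on how well conditioned the plant's controllability is.

\section{CONCLUSIONS AND FUTURE WORKS}
\paragraph{Conclusions}
A learner with bounded inputs does not need a stability margin to compete with fixed inputs or steady states. In the worst case, its regret scales with the square root of $\|(I-A)^{-1}\|$. Against steady states, resonance and marginal stability cost only the further factor $\sqrt{\min\{N,\ln(eD_T/d)\}}$, and this factor is necessary.

\paragraph{Future Works}
The shaper in case (ii) of Theorem~\ref{thm:x} uses the exact eigenvalues, and we have not studied its sensitivity to model error. It is also open to find comparable uniform bounds for plants with integrators, where Assumption~\ref{ass:inv} fails.

\appendices

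\section{Extension to costs with growing gradients}\label{app:growth}
For quadratic costs on an undamped plant, the gradient bound over the whole reachable set may be large. Suppose only that $\|\delta_t\|\le G+L\operatorname{dist}(y_t,\cZ)$, so that $G$ need only bound gradients at the benchmark states $\cX+\xi_t$. In (\ref{eq:key}) below, $\operatorname{dist}(y_t,\cZ)\le\|e_t\|$. If $\eta L\le1/4$, each summand there is at most
\[
\eta G\|e_t\|-\tfrac14\|e_t\|^2\le\eta^2G^2 .
\]
So for $T\ge48\bar\cE L^2/G^2$, Proposition~\ref{prop:master} and our upper bounds on $\cR_x$ hold with an extra factor $3/2$.

\section{Proofs}\label{app:proofs}
\subsection{Proof of Proposition~\ref{prop:master}}
Fix $z\in\cZ$. For the analysis, set $z_{T+1}=z$. Note that $z_1=0$. Write $\|v\|_0^2=v^\top C_0v$, $\Delta_s=z_s-z_{s-1}$, and
\[
e_t=\sum\nolimits_{s=2}^{T+1}E_{t-s}\Delta_s\qquad(t\in\mathbb Z).
\]
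A step $\Delta_s$ in the target contributes
\[
\sum\nolimits_{i=0}^{t-s}p_i(I-A^{t-s-i})\Delta_s=(I-E_{t-s})\Delta_s
\]
to $y_t$ when $s\le t\le T$. Since $E_{-1}=I$, superposition gives
\begin{equation}\label{eq:y}
y_t=z_{t+1}-e_t,\qquad1\le t\le T.
\end{equation}
Expanding the square,
\[
\sum_{t\in\mathbb Z}\|e_t\|^2=\sum_s\|\Delta_s\|_0^2+2\sum_{s<s'}\Delta_{s'}^\top C_{s'-s}\Delta_s .
\]
The terms with $s'-s\ge2$ sum to $2\sum_{t=1}^T\nu_t^\top\Delta_{t+1}$. By Cauchy--Schwarz, $2\Delta_{s+1}^\top C_1\Delta_s\le\|\Delta_{s+1}\|_0^2+\|\Delta_s\|_0^2$. Hence
\begin{equation}\label{eq:quad}
\frac12\sum_{t=1}^T\|e_t\|^2\le\sum_{t=1}^T\Big(\frac32\|\Delta_{t+1}\|_0^2+\nu_t^\top\Delta_{t+1}\Big).
\end{equation}

Let $\Phi_t(v)=\eta\sum_{s<t}\delta_s^\top v+\frac32\|v\|_0^2$. The point $z_t$ minimizes the quadratic $\Phi_t(v)-\nu_t^\top v$ over the convex set $\cZ$, and $z_{t+1}\in\cZ$. Therefore
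\[
\Phi_t(z_{t+1})-\Phi_t(z_t)\ge\nu_t^\top\Delta_{t+1}+\tfrac32\|\Delta_{t+1}\|_0^2 .
\]
Substitute $\Phi_t(z_{t+1})=\Phi_{t+1}(z_{t+1})-\eta\delta_t^\top z_{t+1}$ and sum over $t\le T$. Using $\Phi_1(z_1)=0$ and (\ref{eq:quad}), we obtain
\[
\eta\sum_{t=1}^T\delta_t^\top(z_{t+1}-z)\le\frac32\|z\|_0^2-\frac12\sum_{t=1}^T\|e_t\|^2 .
\]
Together with (\ref{eq:y}), this yields
\begin{equation}\label{eq:key}
\eta\sum_{t=1}^T\delta_t^\top(y_t-z)\le\frac32\bar\cE+\sum_{t=1}^T\Big(\eta\|\delta_t\|\|e_t\|-\frac{\|e_t\|^2}2\Big).
\end{equation}
Each summand on the right is at most $\eta^2G^2/2$. The choice of $\eta$ completes the proof. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:energy}}
Let $z=(I-A)^{-1}B(u-u^\circ)$ and $a_j=A^jz$, so that $a_j-a_{j+1}=A^jB(u-u^\circ)$. For any $c_j\in\{0,\pm1\}$, the vector $\sum_{j=0}^{T-2}c_j(a_j-a_{j+1})$ is a difference of two points of $\sum_{j=0}^{T-2}A^jB\cU$. Its norm is thus at most $D_T$. In particular, $\|a_j\|\le d+D_T\le2D_T$ for $j<T$.

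Fix $i\ge1$, and let $j$ range over one residue class modulo $i$, with $0\le j\le T-1-i$. The differences $a_j-a_{j+i}$ involve disjoint blocks of increments, so each signed sum of them has norm at most $D_T$. Averaging the squared norm over the signs and adding the $i$ classes gives
\begin{equation}\label{eq:signs}
\sum\nolimits_{j=0}^{T-1-i}\|a_j-a_{j+i}\|^2\le iD_T^2 .
\end{equation}
Since $\sum_{i<\mu}a_{j+i}=(I-A)^{-1}(a_j-a_{j+\mu})$, we have
\[
a_j=\frac1\mu\sum_{i=0}^{\mu-1}(a_j-a_{j+i})+\frac{(I-A)^{-1}}\mu(a_j-a_{j+\mu}).
\]
By (\ref{eq:signs}) and the triangle inequality, the $\ell_2$ norm of $(a_j)_{0\le j<T-\mu}$ is at most
\[
\Big(\frac1\mu\sum\nolimits_{i<\mu}\sqrt i+\sqrt\mu\Big)D_T\le\frac53\sqrt\mu\,D_T .
\]
At most $\mu$ indices remain, and they contribute at most $4\mu D_T^2$ to the sum of squares. Finally, $25/9+4<7$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:u}}
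We claim that $\sum_{j<T}\|A^jz\|^2\le7\tau D_T^2$ for $z\in\cZ$. For $\tau=\mu$, this is Lemma~\ref{lem:energy}. Under strong stability, let $j_0=\lceil\gamma^{-1}\ln\kappa\rceil$. Use $\|A^jz\|\le2D_T$ for $j<j_0$, and $\|A^jz\|\le(1-\gamma)^{j-j_0}d$ for $j\ge j_0$. The sum is then at most $(4j_0+1/\gamma)D_T^2\le5D_T^2\ln(e\kappa)/\gamma$, which proves the claim.

When $p_0=1$, we have $E_j=A^j$ for $0\le j<T$. Hence $\cE(p)\le d^2+7\tau D_T^2\le\bar\cE$. By Cauchy--Schwarz, $\sum_t\delta_t^\top A^{t-1}z\le GD_T\sqrt{7\tau T}$. Now apply Proposition~\ref{prop:master} to (\ref{eq:linx}) and (\ref{eq:linu}), and note that $\sqrt{24}+\sqrt7<8$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:x}}
In this proof, sequences vanish at negative indices, $*$ denotes convolution, and $\|v\|_2^2=\sum_{j=0}^{T-1}\|v_j\|^2$. For $z\in\cZ$, let $a=(A^jz)_{j\ge0}$. The mean of a shaper is $\bar p=\sum_jjp_j$, and means add under convolution. Let
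\[
Q=(I-A)^{-1}A=(I-A)^{-1}-I,\qquad\|Q\|\le2\mu,
\]
and let $q$ be the uniform shaper on $\{0,\dots,8\mu-1\}$. We need two lemmas.

\begin{lem}\label{lem:smooth}
Let $p'$ be a shaper and $k\ge0$ an integer such that $\|p'*a\|_2\le2^kd\sqrt\mu$ for all $z\in\cZ$. Then $p=q^{*k}*p'$ satisfies
\[
\cE(p)\le d^2\big(2\bar p'+8\mu(k+1)\big).
\]
\end{lem}
\begin{proof}
For all $j\ge0$,
\[
a_j=\mathbf 1_{\{j=0\}}(I-A)^{-1}z-Q(a_j-a_{j-1}).
\]
Let $r$ be any shaper and $v=r*a$. Convolving this identity with $q*r$ gives
\[
(q*v)_j=(q*r)_j(I-A)^{-1}z-\frac Q{8\mu}(v_j-v_{j-8\mu}).
\]
Young's inequality gives $\|q*r\|_2\le(8\mu)^{-1/2}$, so
\[
\|q*v\|_2\le d\sqrt{\mu/8}+\tfrac12\|v\|_2 .
\]
After $k$ applications, $\|p*a\|_2\le(1+2^{-1/2})d\sqrt\mu\le d\sqrt{3\mu}$.

For $0\le j<T$, we have $E_jz=(\sum_{i>j}p_i)z+(p*a)_j$. Also, $\sum_{j\ge0}(\sum_{i>j}p_i)^2\le\bar p\le\bar p'+4\mu k$. Including the term $j=-1$,
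\[
z^\top C_0z\le d^2+2d^2(\bar p'+4\mu k)+6\mu d^2,
\]
which implies the claim.
\end{proof}

\begin{lem}\label{lem:cancel}
If $\rho(A)\le1$, there is a shaper $p'$ with $\bar p'\le15\mu N$ and $\|p'*a\|_2\le2^{5N}d\sqrt\mu$ for all $z\in\cZ$.
\end{lem}
\begin{proof}
Write $\hat v(\zeta)=\sum_jv_j\zeta^j$ for $|\zeta|<1$, and set $s=1-\zeta$. Since $I+sQ=(I-A)^{-1}(I-\zeta A)$,
\[
\hat a(\zeta)=(I+sQ)^{-1}(I-A)^{-1}z .
\]
Comparing singular values shows that $\|X^{-1}\|\le\|X\|^{N-1}/|\det X|$ for every invertible $N\times N$ matrix $X$. Therefore
\begin{equation}\label{eq:det}
\|\hat a(\zeta)\|\le\mu d\,(1+2\mu|s|)^{N-1}\prod_\lambda\frac{|1-\lambda|}{|1-\zeta\lambda|},
\end{equation}
where $\lambda$ runs over the eigenvalues of $A$ with multiplicity.

For each $\lambda$, we construct a shaper $p^\lambda$ with mean at most $4\pi\mu$ and
\begin{equation}\label{eq:factor}
|\hat p^\lambda(\zeta)|\,\frac{|1-\lambda|}{|1-\zeta\lambda|}\le4\pi\qquad(|\zeta|<1).
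\end{equation}
Write $\lambda=re^{\mathrm i\phi}$ with $|\phi|\le\pi$, taking $\phi=0$ if $r=0$. Then $1/\mu\le|1-\lambda|\le1-r+|\phi|$. If $|\phi|\le1-r$, the unit mass at $0$ works, since the ratio in (\ref{eq:factor}) is at most $2$.

Otherwise $|1-\lambda|\le2|\phi|$. Let $n=\lceil\pi/|\phi|\rceil\le2\pi/|\phi|\le4\pi\mu$. The arguments of $1,\lambda^{-1},\dots,\lambda^{-n}$ leave no angular gap larger than $\pi$, so the convex hull of these points contains $0$. Hence there is a shaper $p^\lambda$ on $\{0,\dots,n\}$ whose polynomial $\hat p^\lambda$ vanishes at $1/\lambda$. The quotient $\hat p^\lambda(\zeta)/(1-\zeta\lambda)$ is a polynomial of degree less than $n$. Its coefficients $\sum_{i\le j}p_i^\lambda\lambda^{j-i}$ have modulus at most $1$. The left side of (\ref{eq:factor}) is thus at most $2|\phi|n\le4\pi$.

Let $g$ be the geometric shaper with $\hat g=1/(1+2\mu s)$. Its mean is $2\mu$, and $\sum_jg_j^2\le\max_jg_j\le1/\mu$. Since $\operatorname{Re}s\ge0$, we also have $(1+2\mu|s|)|\hat g|\le\sqrt2$. Let $p'$ be the convolution of $g^{*N}$ with all the $p^\lambda$. Its mean is at most $(2+4\pi)\mu N\le15\mu N$. By (\ref{eq:det}) and (\ref{eq:factor}),
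\[
\|\hat p'(\zeta)\hat a(\zeta)\|\le\mu d\,(4\sqrt2\pi)^N|\hat g(\zeta)|.
\]
Apply Parseval's identity on circles whose radius tends to $1$, and use $4\sqrt2\pi<2^5$.
\end{proof}

We now apply Lemma~\ref{lem:smooth} in each case.
\begin{enumerate}
\item[(i)] Take $p'_0=1$ and $k=\lceil\log_2(D_T/d)\rceil+2$, which Lemma~\ref{lem:energy} permits. Then $\cE(p)\le32\mu\ell d^2$.
\item[(ii)] Take $p'$ from Lemma~\ref{lem:cancel} and $k=5N$. Then $\cE(p)\le(70N+8)\mu d^2\le78\mu\ell d^2$.
\item[(iii)] Here $\|a\|_2\le\kappa d\sqrt T$. Take $p'_0=1$ and $k=\lceil\log_2(\kappa\sqrt{T/\mu})\rceil$. Then $\cE(p)\le16\mu\ell d^2$.
\end{enumerate}
The bound on $\cR_x$ follows from Proposition~\ref{prop:master}, (\ref{eq:linx}) and $\sqrt{234}<16$. The bound on $\cR_u$ follows from (\ref{eq:linu}), since $\sum_j\|A^jz\|\le d\kappa/\gamma$ under strong stability. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:lower}}
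Write $B=b\in\bR^N$ and $z=(I-A)^{-1}b$, so that $\cX=[-1,1]z$. An \emph{$(n,h)$-pattern} is a sequence $W_1,\dots,W_h\in\bR^N$, extended by zero to all integers, with three properties:
\begin{enumerate}
\item[(P1)] $\sum_tW_t^\top y_t=0$ whenever $y_0=0$ and $y_{t+1}=Ay_t+bv_t$ with $v_t\in\bR$;
\item[(P2)] $\sum_tW_t^\top z\ge n/4$;
\item[(P3)] $\|\sum_i\epsilon_iW_{t-in}\|\le8$ for all $t$ and all $\epsilon_i\in\{0,\pm1\}$.
\end{enumerate}

\begin{lem}\label{lem:pattern}
If an $(n,h)$-pattern exists and $T\ge2h$, there are random linear costs, with gradients of norm at most $G$, for which every learner has $\bE\cR_x(T)\ge G\sqrt{nT}/64$.
\end{lem}
\begin{proof}
Draw independent uniform signs $\epsilon_i$ for all integers $i\ge0$ with $in+h\le T$. There are at least $T/(2n)$ of them. Let $f_t(x)=\frac G8\sum_i\epsilon_iW_{t-in}^\top x$. The gradient bound is (P3).

Put $x_0=0$ and $u_0=0$. The state $x_{in}$ is independent of $\epsilon_i$. Thus $y_t=\bE[\epsilon_ix_{in+t}]$ is a trajectory of the kind in (P1), and the learner's expected total cost is zero. By (P2), the best steady state has cost at most $-\frac{Gn}{32}|\sum_i\epsilon_i|$. Khintchine's inequality says that a sum of $k$ signs has expected modulus at least $\sqrt{k/2}$, which gives the result.
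\end{proof}

Each plant below has $0<\|z\|\le1$, so $d\le2$.

\emph{Part (a): a delay line.}
Let
\[
m=\min\{\bar\mu,\ 1+\lfloor\gamma^{-1}\log_4\kappa\rfloor\},
\]
so that $m\ge2$ and $\tau/4\le m\le\tau$. On $\bR^m$, set $A\be_j=\be_{j+1}$, $A\be_m=0$ and $b=\be_1/\sqrt m$. The state is $m^{-1/2}(u_{t-1},\dots,u_{t-m})$, so $D=1$, $D_T=2$ and $\mu\le m$.

Take $J=(1-\gamma)A$ and $H=\operatorname{diag}((1-\gamma)^{-j})$. Then $A=HJH^{-1}$, and
\[
\|H\|\|H^{-1}\|=(1-\gamma)^{1-m}\le4^{\gamma(m-1)}\le\kappa .
\]
Let $W_t=m^{-1/2}\sum_{j>t}\be_j$ for $1\le t\le m$. A trajectory with $y_0=0$ has $W_t^\top y_t=0$ for each $t$, and $\sum_tW_t^\top z=(m-1)/2$. Since $\|W_t\|\le1$, this is an $(m,m)$-pattern. Finally, $x_t^u=u(z-A^{t-1}z)$ and $\sum_j\|A^jz\|\le m$. Hence
\[
\bE\cR_u(T)\ge G\sqrt{mT}/64-Gm\ge G\sqrt{mT}/128 .
\]

\emph{Part (b): a chain of high-pass filters.}
Let $m=\lfloor(\bar\mu-1)/3\rfloor\ge4$ and $k=\min\{\bar N-1,\lfloor\log_4(\varrho/2)\rfloor\}\ge1$. Then $mk\le\bar\mu\ell$, and $mk$ is at least an absolute constant times $\bar\mu\ell$.

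On $\bR^{k+1}$, with coordinates $0,\dots,k$, let $\Sigma\be_j=\be_{j+1}$ and $\Sigma\be_k=0$. Define
\[
Q=m(I-2\Sigma),\quad A=(I+Q)^{-1}Q,\quad b=(I+Q)^{-1}\be_0 .
\]
Then $(I-A)^{-1}=I+Q$, so $\mu\le3m+1\le\bar\mu$, $z=\be_0$ and $d=2$. Also $\rho(A)=m/(m+1)$. With $s=1-\zeta$, the coordinates of a trajectory with $y_0=0$ and inputs $v_t$ satisfy
\[
(1+ms)\hat y^0=\zeta\hat v,\qquad(1+ms)\hat y^j=2ms\,\hat y^{j-1}.
\]
The coefficients of $1/(1+ms)$ form a probability vector. Those of $2ms/(1+ms)=2-2/(1+ms)$ therefore have absolute sum at most $4$. For inputs in $[-1,1]$, this gives $|y_t^j|\le4^j$, and so $D_T/d\le2\cdot4^k\le\varrho$.

Inverting the chain gives $y^0=\psi*y^k$, where $\hat\psi=(\frac12+\frac1{2ms})^k$ has nonnegative coefficients. Let $n=1+\lfloor mk/16\rfloor$. Evaluating at $\zeta=1-2/m\ge e^{-4/m}$,
\[
\sum_{j<n}\psi_j\le\zeta^{1-n}\hat\psi(\zeta)\le e^{k/4}(3/4)^k\le1 .
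\]
Set $W_t=\be_0-(\sum_{j=0}^{n-t}\psi_j)\be_k$ for $1\le t\le n$. Summing $y^0=\psi*y^k$ over $t\le n$ gives (P1). Moreover, $\sum_tW_t^\top z=n$ and $\|W_t\|\le\sqrt2$. This is an $(n,n)$-pattern with $n\ge mk/16$ and $2n\le mk\le T$, so Lemma~\ref{lem:pattern} applies.

\emph{Part (c): a lossless ring.}
Fix $n\ge1$ and let $h=64^n$. We first build an orthogonal plant with $\mu\le256$ and an $(n,h)$-pattern, and then slow it down.

\emph{Step 1: a ramp with almost no low frequencies.}
Let $\varphi(\zeta)=\sum_{t=0}^{n-1}(n-t)\zeta^{-t-1}$. On the disc $|\zeta-1|\le1/2$, we have $|\varphi|\le2^{n+2}$. By Cauchy's estimate, its $j$th Taylor coefficient at $1$ has modulus at most $2^{n+2+j}$. Let $\varphi_0$ be its Taylor polynomial of degree $n-1$ at $1$. Summing geometric series gives
\begin{align*}
|\varphi-\varphi_0|&\le n^2+\tfrac43\,8^n\le2\sqrt h&&\text{if }|\zeta|=1,\\
|\varphi-\varphi_0|&\le8\cdot64^{-n}\le1/\sqrt h&&\text{if }|\zeta-1|\le\tfrac1{256}.
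\end{align*}
Define the real sequence $F_0$ by $\sum_tF_0(t)\zeta^{-t}=\zeta(\varphi-\varphi_0)$. It is supported on $[-n,n-1]$. We regard it as a sequence of period $2h$. Then $F_0(t)=\max\{n-t,0\}$ for $0\le t\le h+1$.

\emph{Step 2: the plant.}
Give the real $2h$-periodic sequences the Euclidean norm over one period. Let $\cH$ be the subspace whose discrete Fourier transform vanishes at those $2h$-th roots of unity with $|\zeta-1|\le1/256$. Let $\Pi$ be the orthogonal projection onto $\cH$. The state space is $\cH$, with
\[
(AF)(t)=F(t+1),\qquad z=\Pi\be_0,\qquad b=(I-A)z .
\]
Then $A$ is orthogonal and $\mu\le256$. Parseval's identity gives $\|b\|^2\ge2-256^{-2}\ge1$, and orthogonality gives $b^\top z=\|b\|^2/2$.

Let $F=\Pi F_0$. By Step 1, $\|F-F_0\|\le1/\sqrt h$, and the Fourier transform of $F$ has modulus at most $2\sqrt h$. Also, $z^\top A^tF=F(t)$ and $b^\top A^tF=F(t)-F(t-1)$.

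\emph{Step 3: the pattern.}
For $1\le t\le h+1$, define
\begin{gather*}
\chi_t=1-\tfrac{t-1}h,\qquad\alpha_t=\chi_t\big(F(t)-F(t-1)\big),\\
V_t=\chi_tA^tF-\alpha_tb/\|b\|^2 .
\end{gather*}
Then $b^\top V_t=0$ and $V_{h+1}=0$. For $1\le t\le h$, let
\[
W_t=V_t-A^\top V_{t+1}=\frac{A^tF}h-\frac{\alpha_tb-\alpha_{t+1}A^\top b}{\|b\|^2}.
\]
Along any trajectory, $W_t^\top y_t=V_t^\top y_t-V_{t+1}^\top y_{t+1}$, so the total is $V_1^\top y_1$. If $y_0=0$, then $y_1\in\bR b$, and (P1) follows. On the constant trajectory $z$, the total is
\[
V_1^\top z=\frac{F(0)+F(1)}2\ge n-\frac12-\frac1{\sqrt h}\ge\frac n4,
\]
which is (P2).

For (P3), take a signed sum of the $W_t$ within one residue class modulo $n$. The terms $A^tF$ add up to a cyclic convolution of $F$ with a vector of norm at most $\sqrt h$. After division by $h$, they contribute at most $2$. In any residue class, at most one $t\in[1,h]$ has $F_0(t)\ne F_0(t-1)$, and that difference is $-1$. So the sum of $|\alpha_t|$ over a class is at most $1+2\sqrt h\|F-F_0\|\le3$. The remaining terms therefore contribute at most $6$, and (P3) holds.

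\emph{Step 4: slowing down.}
Let $m=\lfloor\bar\mu/256\rfloor$. On $\cH^m$, set
\begin{align*}
\tilde A(\sigma^0,\dots,\sigma^{m-1})&=(A\sigma^{m-1},\sigma^0,\dots,\sigma^{m-2}),\\
\tilde b&=m^{-1/2}(b,0,\dots,0).
\end{align*}
The matrix $\tilde A$ is orthogonal, and $\tilde A^m=\operatorname{diag}(A,\dots,A)$. Hence $(I-\tilde A)^{-1}=\sum_{j<m}\tilde A^j(I-\tilde A^m)^{-1}$ has norm at most $256m\le\bar\mu$. The steady state under the unit input is $m^{-1/2}(z,\dots,z)$.

The state of this plant is $\tilde y_t=m^{-1/2}(\sigma_t,\dots,\sigma_{t-m+1})$, where $\sigma_{t+1}=A\sigma_{t+1-m}+bv_t$. It thus interleaves $m$ copies of the first plant. Define
\[
\tilde W_t=m^{-1/2}\big(W_{\lceil(t-j)/m\rceil}\big)_{j=0}^{m-1}.
\]
Then
\[
\sum_t\tilde W_t^\top\tilde y_t=\sum_{r=1}^m\sum_{i=1}^hW_i^\top\sigma_{(i-1)m+r}.
\]
Applying (P1) and (P2) to each copy, and (P3) to each of the $m$ components, shows that $\tilde W$ is an $(mn,2mh)$-pattern.

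Choose $n=\lfloor\log_{64}(T/(4m))\rfloor$, so that $T\ge4mh$. Since $T/(4m)\ge64T/\bar\mu$, we have $n\ge1$ and $n\ge\frac12\log_{64}(64T/\bar\mu)$. Also $m\ge\bar\mu/512$. Lemma~\ref{lem:pattern} now gives part (c). \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:dich}}
Translate $\cU$ by a point of its relative interior, absorb the resulting constant into $w_t$, and restrict $B$ to the span of $\cU$. We may then assume that $\cU$ contains a ball of radius $r>0$ about $0$. Let $y_t=x_t-x_t^0$, which the learner can compute from its inputs, and note that $x_t^u-x_t^0=S_tu$.

Suppose that $S_t$ is bounded. By pole placement, choose $K$ such that $A-BK$ is nilpotent on the controllable subspace. Starting from $v_1=0$, run
\begin{align*}
u_t&=v_t-Ke_t,\qquad e_t=y_t-S_tv_t,\\
v_{t+1}&=\Pi_{(1-\varepsilon)\cU}\big(v_t-T^{-1/2}S_t^\top\delta_t\big).
\end{align*}
The error stays in the controllable subspace and satisfies
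\[
e_{t+1}=(A-BK)e_t-S_{t+1}(v_{t+1}-v_t),\qquad e_1=0 .
\]
Hence $\|e_t\|\le C/\sqrt T$, with $C$ independent of $T$ and $\varepsilon$. For large $T$, the choice $\varepsilon=C\|K\|/(r\sqrt T)\le1$ ensures that $u_t\in(1-\varepsilon)\cU+\varepsilon\cU=\cU$. By convexity, the regret against $u$ is at most
\[
\sum\nolimits_t\delta_t^\top\big[S_t(v_t-(1-\varepsilon)u)+e_t-\varepsilon S_tu\big].
\]
The first term is the regret of projected gradient descent with step $T^{-1/2}$ and bounded gradients, which is $O(\sqrt T)$~\cite{zink}. The other two terms also sum to $O(\sqrt T)$.

Now suppose that $S_t$ is unbounded. It satisfies a scalar linear recurrence of order $N+1$. For large $t$, it is therefore a finite sum $\sum_\lambda P_\lambda(t)\lambda^t$, with distinct $\lambda$ and matrix polynomials $P_\lambda$. Each term is a fixed linear combination of $S_t,\dots,S_{t+N}$. Some term is unbounded, and such a term grows at least linearly. Thus $\max_{t\le T}\|S_t\|=\Omega(T)$. At a maximizing time $t$, charge $\pm Gv^\top x$, with a random sign and a leading left singular vector $v$ of $S_t$. Charge nothing at other times. The expected regret is at least $Gr\|S_t\|$. \hfill$\blacksquare$

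\end{document}
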